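# Optimizing Quantiles of the Value Distribution over History-Dependent Policies Is NEXP-Hard, Even under Parameter Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior over Markov decision processes (MDPs) induces a distribution over the value of each policy. Luis et al. (2023) propose to optimize an arbitrary differentiable function of its quantiles, and develop their theory for acyclic tabular MDPs with independent transition posteriors. In that setting the posterior mean can be maximized in polynomial time. We study the same setting, with history-dependent policies and a horizon that grows with the instance. For every fixed non-constant continuous function of finitely many quantiles, we prove that the optimum is NEXP-hard to approximate within some additive constant, already for finitely supported posteriors. For a single quantile and values in $[0,1]$, it is NEXP-hard to distinguish an optimum of $1$ from one of at most $3/4$. For the mean plus the standard deviation, we prove NEXP-hardness within an inverse-polynomial additive error under Dirichlet posteriors with small parameters, and within a nearly exponential factor when all uncertain probabilities are uniform. Since P ≠ NEXP, these results exclude polynomial-time algorithms unconditionally.

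## 1 Introduction

An agent that learns a model from finite data remains uncertain about the expected return of its policy. Bayesian reinforcement learning (RL) describes this *epistemic* uncertainty by the *value distribution*, the law of the expected return when the MDP is drawn from the posterior. Its upper quantiles are natural objectives for exploration, and its lower quantiles for cautious deployment.

Luis et al. (2023) learn quantiles of the value distribution with tools from distributional RL. Their algorithm EQR-SAC then trains a Markov policy on any differentiable function of these quantiles. Their theory assumes independent transition posteriors and an MDP without cycles. Under these assumptions, a trajectory reveals nothing about the transitions that lie ahead, and backward induction maximizes the mean value. It is natural to hope for an efficient method with a guarantee for other objectives as well, perhaps after adding a small statistic of the history to the state, as is done for return distributions. We show that no such improvement exists.

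**Our contribution.** We prove the following for history-dependent policies in explicitly given acyclic MDPs with independent transition posteriors. Here $n$ is the size of the instance and $c>0$ is arbitrary.

1. With finitely supported posteriors, every fixed non-constant continuous function of finitely many quantiles is NEXP-hard to optimize within some additive constant (Theorem 1).
2. For these objectives, near-optimal policies can require $2^{n^{\Omega(1)}}$ memory states. They do not always have polynomial-size circuits unless NEXP = MA (Corollary 1).
3. The mean plus the standard deviation is NEXP-hard to optimize within additive error $n^{-c}$ under Dirichlet posteriors with small parameters (Theorem 2). It is NEXP-hard within a factor $2^{n^{1-c}}$ when every uncertain probability is uniform (Theorem 3).

For one quantile and for the mean plus the standard deviation, the threshold problems also lie in NEXP, so they are NEXP-complete. In Theorems 1 and 2, the agent makes at most one decision per trajectory.

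### 1.1 Related work

**Distributional RL.** Many objectives of the *return* distribution admit dynamic programming once the state includes the accumulated reward (Bäuerle and Ott, 2011; Pires et al., 2025). Hardness results for returns include NP-hardness of mean-variance optimization (Mannor and Tsitsiklis, 2011) and PP-hardness of exact quantile evaluation (Alipour-Vaezi et al., 2026). Our instances pay a single final reward, so a quantile of the return can be maximized on them in polynomial time.

**Uncertainty-Aware Policy Optimization.** Delage and Mannor (2010) show that percentile optimization is NP-hard for general parameter uncertainty. Steimle et al. (2021) prove hardness for multi-model MDPs, where transitions are dependent and even the mean is difficult. Closest to our question, Benyamine et al. (2026a,b) show that, under mild regularity conditions, only a few epistemic risk measures admit Bellman equations or uniformly optimal stationary policies, even for product distributions. They name state augmentation as a possible way forward. Our lower bounds apply to all algorithms, and Corollary 1 limits this route for quantile objectives. We know of no earlier NEXP-hardness result for acyclic MDPs with independent transition posteriors.

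**Decentralized Control and Proof Systems.** NEXP-hardness typically comes from several agents with different information (Peterson and Reif, 1979; Babai et al., 1991; Bernstein et al., 2002; Rabinovich et al., 2003). We have one agent that sees its whole history, and two trajectories in one sampled MDP take the place of two agents. Lemma 1 repackages the protocol of Babai et al. and is not new in substance. The idea of encoding a hard problem in paths that differ in one node comes from reconfiguration problems (Bonsma, 2013; Wrochna, 2018).

## 2 Background & Notation

### 2.1 Markov Decision Processes

An MDP has finitely many states, a finite set of available actions at each state, an initial state, known rewards, and an absorbing terminal state without reward. We call $p(\cdot\mid s,a)$ a *row* of the transition function. A policy $\pi$ maps each history to a distribution over available actions, and $v^{\pi,p}$ is its expected total reward from the initial state.

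We omit discounting. In our constructions each rewarded state lies at a fixed depth $h\le H$, where $H$ is the horizon. Dividing its reward by $\gamma^h$ gives the same values under discount $\gamma$. For $\gamma=1-1/(2H)$, this at most doubles the rewards.

### 2.2 Bayesian RL

The transition function $P$ is drawn once from a posterior. We use the assumptions of Luis et al. (2023), merging their second and third.

**Assumption 1 (Parameter Independence).** The rows $P(\cdot\mid s,a)$ are mutually independent.

**Assumption 2 (Acyclic MDP).** The graph of possible transitions has no cycle except the loop at the terminal state, which is reached within $H$ steps.

An instance lists the states, the rewards and the posterior of each row. A row is known, has a listed finite support, or is Dirichlet on a listed set of successors. All numbers are rational, and $n$ is the bit length of the instance.

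Let $V^\pi=v^{\pi,P}$ and $q_\tau(V)=\inf\{v:\Pr[V\le v]\ge\tau\}$. For fixed rational levels $0<\tau_1<\dots<\tau_m<1$, we consider
$$
J_f(\pi)=f\big(q_{\tau_1}(V^\pi),\dots,q_{\tau_m}(V^\pi)\big),
\qquad
J_{\rm ofu}(\pi)=\mathbb E[V^\pi]+\sqrt{\operatorname{Var}(V^\pi)} .
$$
Both objectives refer to the true value distribution, so our results do not depend on how a critic is learned. The following facts are elementary.

**Proposition 1.** *Under Assumptions 1 and 2, $\max_\pi\mathbb E[V^\pi]$ is computable in polynomial time. Deciding whether some policy reaches a given rational threshold is in NEXP for $J_{\rm ofu}$, and also for $q_\tau(V^\pi)$ if all rows have finite support.*

## 3 Agreement Between Two Trajectories

In this section, we build the instances behind our lower bounds. Proofs are in Appendix A. We fix a language $L\in\mathrm{NEXP}$ and an input $w$. In the constructions, "polynomial" means polynomial in $|w|$.

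Suppose that the agent finishes by choosing an exit, and that the exits have independent, identically distributed values. Then $\operatorname{Var}(V^\pi)$ is proportional to the probability that two trajectories in the same sampled MDP take the same exit. This resembles a consistency test between two provers. The obstacle is Assumption 1. Two trajectories share randomness only while they occupy the same state, and then the MDP no longer knows which prover each represents. We get around this by passing each prover's answer along a sequence of almost identical paths.

### 3.1 Formulas with Partial Views

**Definition 1.** A *formula with views* consists of an alphabet $\Sigma$, an integer $N\geq 1$, a CNF formula, and a *view* $S_v\subseteq\{1,\dots,N\}$ for each variable $v$. Some variables are *inputs*. An input has a view $\{i\}$ and is a prescribed Boolean function of the coordinate $\rho_i$ of $\rho\in\Sigma^N$. A *strategy* assigns to every other variable $v$ a Boolean function of $\rho_{S_v}$.

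**Lemma 1.** *In polynomial time one can construct a formula with views, with $|\Sigma|$ polynomial, and an inverse-polynomial rational $\beta\in(0,1)$ such that:*

- *if $w\in L$, some strategy satisfies the formula for every $\rho$;*
- *if $w\notin L$, every strategy violates it for at least a fraction $\beta$ of all $\rho$.*

Let $C$ be the set of clauses, and let $E$ be the set of pairs $\{c,v\}$ in which variable $v$ occurs in clause $c$. We may assume that every clause and every variable belongs to such a pair. Each clause receives the full view $S_c=\{1,\dots,N\}$. Set
$$
D=2N+2,\qquad Z=16D|E||\Sigma|,\qquad \zeta=Z^{-4}.
$$

### 3.2 Labelling the Paths of a Markov Chain

We define a Markov chain with layers $0,\dots,D$. Every variable or clause $j$ has its own *track*, and there is one *common track*. For $e\in E$, $j\in e$, $k\in\{2,\dots,D\}$ and $\rho\in\Sigma^N$, the path $x(e,j,k,\rho)$ visits a source in layer 0, the node $e$ in layer 1, and the node $j$ in layer 2. In layer $t\in\{2i+1,2i+2\}$, for $1\le i\le N$, it visits
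$$
\begin{cases}
(t,j,\rho_i) & \text{if } t\le k \text{ and } i\in S_j,\\
(t,j,\text{blank}) & \text{if } t\le k \text{ and } i\notin S_j,\\
(t,\text{common},\rho_i) & \text{if } t>k.
\end{cases}
$$
On the track of an input with view $\{i\}$, the nodes from layer $2i+1$ onward also store the value of that input.

The chain chooses $e$ uniformly and then $j\in e$ uniformly. It moves to the common track with probability $\zeta$ from layer 2, and with probability $1/D$ from each later node of track $j$. It draws each $\rho_i$ uniformly when first needed. Its path therefore has the law of $x(e,j,k,\rho)$, with $\rho$ uniform and independent of $(e,j,k)$. The chain has polynomially many nodes. From now on, $p(\cdot\mid\cdot)$ denotes its transition probabilities and $p(x)$ the probability of a path $x$.

The *labels* are the literals of the formula. Each node of layer $D$ has a list of permitted labels:

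| Track | Permitted labels |
|---|---|
| input variable | its true literal |
| other variable | its two literals |
| clause | the literals in the clause |
| common | all literals |

**Definition 2.** A *labelling* $\varphi$ gives each path a label permitted at its last node. Two paths $x,x'$ are *neighbours*, written $x\sim x'$, if they differ in exactly one layer $t$. For neighbours, let
$$
W_1(x,x')=p(x)\,p(x'_t\mid x_{t-1})\,p(x_{t+1}\mid x'_t),
\qquad
W_2(x,x')=\sqrt{p(x)p(x')},
$$
where the last factor of $W_1$ is omitted if $t=D$. Summing over ordered pairs, define
$$
Q_i(\varphi)=\sum_{x\sim x'}W_i(x,x')\,\mathbf 1\{\varphi(x)=\varphi(x')\}.
$$

**Lemma 2 (Path Labelling).** *For $i\in\{1,2\}$ there are a number $Q_i^\star\le\sum_{x\sim x'}W_i(x,x')$ and an inverse-polynomial $g_i\in(0,1)$ such that:*

- *if $w\in L$, some labelling has $Q_i(\varphi)=Q_i^\star$;*
- *if $w\notin L$, every labelling has $Q_i(\varphi)\le Q_i^\star-g_i$.*

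*The numbers $g_1,g_2,Q_1^\star$ are rational and computable in polynomial time, and $Q_2^\star$ is computable to polynomially many bits.*

Intuitively, a path that stays on track $j$ sees only $\rho_{S_j}$ and must obey the list of $j$. Agreement between neighbours carries its label to the paths that leave the track earlier and earlier. The paths that leave immediately are then compared across tracks.

### 3.3 An MDP That Compares Neighbouring Paths

Two trajectories that separate may stay apart for many layers. We suppress such pairs with a short register of random symbols. Let
$$
T=D+1,\qquad \delta=1/\lceil 2T^2/g_1\rceil,\qquad \Gamma=\delta^2g_1/2 .
$$
Extend the chain by one step, in which each node of layer $D$ moves to its own copy in layer $T$.

The *base MDP* has states $(x_t,\sigma_{t-2},\sigma_{t-1},\sigma_t)$ for $0\le t\le T$, where $\sigma_s=1$ for $s\le0$. Step $t$ has a single action. Its *mean row* draws $x_t\sim p(\cdot\mid x_{t-1})$ and an independent uniform symbol $\sigma_t\in\{1,\dots,1/\delta\}$. After step $T$, the agent chooses a permitted label $a$ and moves to the *exit* $(a,\sigma_{T-2},\sigma_{T-1},\sigma_T)$. A deterministic policy is thus a map $\varphi(x,\sigma)$ that is a labelling for each fixed $\sigma=(\sigma_1,\dots,\sigma_T)$.

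**Definition 3.** In *experiment $t$*, two trajectories start at the source and use the mean rows. In a step other than $t$, they share one draw if they are in the same state. In all other cases they draw independently. Let $A_t(\varphi)$ be the probability that they take the same exit, and let $A(\varphi)=\sum_{t=1}^TA_t(\varphi)$.

**Lemma 3 (Agreement Gap).** *One can compute in polynomial time a rational $A^\star\in[0,1]$ such that $\max_\varphi A(\varphi)\ge A^\star$ if $w\in L$, and $\max_\varphi A(\varphi)\le A^\star-\Gamma$ if $w\notin L$.*

## 4 Hardness of Policy Optimization with Value Distributions

We first give the base MDP rows that are usually deterministic and occasionally split into two halves. After a split, a high value requires both halves to reach a paying exit. When paying exits are rare, this almost always means the same exit.

**Theorem 1 (Quantile Objectives).** *Fix the levels $\tau_1,\dots,\tau_m$ and a non-constant continuous function $f$ on $\{q\in\mathbb R^m:q_1\le\dots\le q_m\}$. There are constants $u_0<u_1$ such that it is NEXP-hard to distinguish*

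- *some history-dependent policy has $J_f(\pi)\ge u_1$, from*
- *every history-dependent policy has $J_f(\pi)\le u_0$.*

*The instances satisfy Assumptions 1 and 2. All transition probabilities lie in $\{0,\frac12,1\}$ almost surely, and each trajectory receives one reward from a fixed finite set. For $m=1$ and $f(q)=q$, one can take rewards in $\{0,1\}$, $u_0=3/4$ and $u_1=1$.*

The theorem covers the utility functions used by Luis et al. (2023): one quantile, the average of the quantiles, and their average plus their standard deviation. The gap depends on $f$, and hence on $m$.

The proof gives one more fact. For a policy $\pi$, let $\varphi_\pi$ choose a most likely label after each history, breaking ties in a fixed order. Then
$$
J_f(\pi)>u_0\quad\Longrightarrow\quad A(\varphi_\pi)\ge A^\star-\tfrac34\Gamma. \tag{1}
$$
This yields a lower bound on policies, however long they are trained. A policy has *$\mu$ memory states* if its action distribution depends only on the current state and the state of a deterministic $\mu$-state automaton that reads the history. Markov policies have $\mu=1$.

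**Corollary 1.** *In the setting of Theorem 1, there are $\alpha>0$ and infinitely many instances on which every policy with at most $2^{n^\alpha}$ memory states is suboptimal by at least $u_1-u_0$. If every instance has a policy with smaller suboptimality whose action probabilities are computed by a polynomial-size Boolean circuit, then NEXP = MA.*

*Proof.* By the nondeterministic time hierarchy (Seiferas et al., 1978), we can choose $L\in\mathrm{NEXP}$ outside $\mathrm{NTIME}(2^{O(|w|)})$. Suppose that, for all but finitely many $w\in L$, some policy with $2^{|w|}$ memory states has $J_f(\pi)>u_0$. The policy $\varphi_\pi$ uses the same automaton. A machine can guess its tables and compute $A(\varphi_\pi)$ in time $2^{O(|w|)}$, by forward recursion over pairs of states and memory states. By (1) and Lemma 3, testing $A(\varphi_\pi)>A^\star-\Gamma$ decides $L$, a contradiction. Since $n$ is polynomial in $|w|$, the first claim follows.

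For the second claim, take any $L\in\mathrm{NEXP}$. The prover sends a circuit for $\varphi_\pi$. The verifier replaces forbidden labels by permitted ones and estimates $A(\varphi_\pi)$ within $\Gamma/10$ by simulating the experiments. By (1) and Lemma 3, this is a Merlin–Arthur (MA) protocol for $L$. ∎

We now turn to Dirichlet posteriors, the usual choice in tabular problems.

**Theorem 2 (Dirichlet Posteriors).** *For every $c>0$, it is NEXP-hard to approximate the maximum of $J_{\rm ofu}$ over history-dependent policies within additive error $n^{-c}$. The instances satisfy Assumptions 1 and 2, values lie in $[0,1]$, and each row is known or Dirichlet. The Dirichlet parameters may be inverse-polynomially small.*

For relative error, small parameters are unnecessary.

**Theorem 3 (Uniform Posteriors).** *For every $c\in(0,1)$, it is NEXP-hard to approximate the maximum of $J_{\rm ofu}$ over history-dependent policies within a factor $2^{n^{1-c}}$. The instances satisfy Assumptions 1 and 2, values lie in $[-1,1]$, and each row is known or $\mathrm{Dirichlet}(1,1)$ on two successors. Every policy has mean value zero.*

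The optimum in Theorem 3 is very small, so that theorem gives no constant or inverse-polynomial additive gap.

## 5 Conclusions

Parameter independence and acyclicity make the mean value easy to optimize. We showed that they leave quantiles of the value distribution, and its mean plus standard deviation, NEXP-hard to optimize over history-dependent policies. For quantile objectives, both polynomial running time and polynomial-size state augmentation force a constant error in the worst case. An efficient optimality guarantee for a method such as EQR-SAC therefore needs a weaker benchmark or further assumptions, such as a short effective horizon or a concentrated posterior. Our results do not determine the complexity of finding the best Markov policy or of optimizing the exact conditional value-at-risk. We also leave open whether Theorem 2 holds with a constant gap.

## Appendix A. Theory Proofs

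### Proof of Proposition 1

A trajectory uses each row at most once. By independence, its expected probability is its probability under the mean transition function. So $\mathbb E[V^\pi]$ is the value of $\pi$ in the mean MDP, which backward induction maximizes.

Represent a policy by the products of its action probabilities along histories. This is the sequence form (Koller et al., 1996). These vectors form a polytope of exponential description size, whose vertices are deterministic policies, and $v^{\pi,p}$ is linear on it. Since $J_{\rm ofu}$ is convex on this polytope, it suffices to guess a deterministic policy. Its first two moments are exact sums over trajectories and pairs of trajectories.

With finite support, $q_\tau(V^\pi)\ge u$ holds exactly when $\Pr[V^\pi\ge u]>1-\tau$. Guess a set of transition functions of total probability above $1-\tau$, and check by linear programming whether one policy has value at least $u$ on all of them. ∎

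### Proof of Lemma 2

**Neighbours.** Call $(j,\rho_{S_j})$ the *type* of $x(e,j,k,\rho)$. Every $\rho_l$ with $l\in S_j$ is recorded in two layers of the path. Hence neighbours that agree in layer 2 have the same type. We call such pairs *internal*.

Neighbours that differ in layer 2 share a node $e=\{c,v\}$ in layer 1. They also share a node in layer 3, which must lie on the common track. These pairs are therefore exactly the pairs $x(e,c,2,\rho)$, $x(e,v,2,\rho)$. Each of the two paths has probability $\zeta|\Sigma|^{-N}/(2|E|)$.

Let $Q_i^0$ be the total $W_i$-weight of the internal pairs, and let $\Delta_i$ be the weight of those whose labels differ. Then
$$
Q_i(\varphi)=Q_i^0-\Delta_i+\kappa_i\,\mathbb E_\rho\,\#\big\{e=\{c,v\}:\varphi(x(e,c,2,\rho))=\varphi(x(e,v,2,\rho))\big\}, \tag{2}
$$
where $\kappa_1=\zeta^2/(2|E||\Sigma|)$ and $\kappa_2=\zeta/|E|$. Set
$$
Q_i^\star=Q_i^0+\kappa_i|C|,\qquad g_i=\kappa_i\beta .
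$$
Since $|C|\le|E|$, the number $Q_i^\star$ is at most the total weight. To compute $Q_i^0$, fix the differing layer $t$ and the nodes in layers $t-1,t,t+1$. The common prefixes sum to a marginal probability of the chain, and the common suffixes sum to one. Only polynomially many terms remain.

**Case $w\in L$.** Fix a satisfying strategy. Label a path of type $(v,\rho_{S_v})$ by the true literal of $v$, and a path of type $(c,\rho)$ by the first true literal of $c$. These labels are permitted and depend only on the type, so $\Delta_i=0$. Each clause contributes exactly one pair to the count in (2). Thus $Q_i(\varphi)=Q_i^\star$.

**Case $w\notin L$.** Let $\varphi$ be any labelling. For each $j$, fix $e_j\in E$ containing $j$ and put
$$
\lambda_j(\rho)=\varphi(x(e_j,j,D,\rho)).
$$
This label depends only on $\rho_{S_j}$ and obeys the list of track $j$. Declaring each literal $\lambda_v(\rho)$ true therefore defines a strategy. A clause $c$ has $\lambda_c(\rho)=\lambda_v(\rho)$ for at most one $v$, and only if this strategy satisfies $c$ at $\rho$. By Lemma 1,
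$$
\mathbb E_\rho\,\#\{\{c,v\}\in E:\lambda_c(\rho)=\lambda_v(\rho)\}\le|C|-\beta. \tag{3}
$$

For each $e$ and $j\in e$, consider the sequence
$$
x(e,j,2,\rho),\ x(e,j,3,\rho),\ \dots,\ x(e,j,D,\rho),\ x(e_j,j,D,\rho),
$$
omitting the last term if $e=e_j$. Consecutive terms form an internal pair, which we call a *link*. There are at most $2|E|D\le Z$ links in total.

Fix one link, and let $\nu(x,x')$ be the probability that it equals $(x,x')$ for uniform $\rho$. A triple $(e,j,k)$ has probability at least $\zeta/Z$. If $k\ge3$, its probability is at least
$$
\frac1{2|E|}(1-\zeta)\Big(1-\frac1D\Big)^{D}\frac1D\ \ge\ \frac1Z .
$$
The second path of a link always has $k\ge3$. Hence $p(x)\ge\zeta\nu(x,x')/Z$ and $p(x')\ge\nu(x,x')/Z$, and every transition of $x'$ has probability at least $1/Z$. Using $\zeta=Z^{-4}$, we obtain
$$
W_1\ge\zeta Z^{-3}\nu\ge Z\kappa_1\nu,
\qquad
W_2\ge\sqrt\zeta\,Z^{-1}\nu\ge Z\kappa_2\nu .
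$$
So the labels differ across this link with probability at most $\Delta_i/(Z\kappa_i)$. Summing over links gives
$$
\sum_{e}\sum_{j\in e}\Pr_\rho\big[\varphi(x(e,j,2,\rho))\ne\lambda_j(\rho)\big]\le\Delta_i/\kappa_i .
$$
With (3), the expected count in (2) is at most $|C|-\beta+\Delta_i/\kappa_i$. The terms in $\Delta_i$ cancel, and $Q_i(\varphi)\le Q_i^\star-g_i$. ∎

### Proof of Lemma 3

Consider experiment $t$. Equal exits require equal final registers, which can arise in three ways.

*(a) The two draws in step $t$ coincide.* The trajectories are then identical. Summed over $t$, this case contributes
$$
A^0=\delta\sum_{t=1}^T\sum_{u,u'}\Pr[x_{t-1}=u]\,p(u'\mid u)^2\le\delta T,
$$
regardless of the policy.

*(b) We have $t\le D$, the paths in layers $0,\dots,D$ differ only in layer $t$, and the symbol sequences agree.* Exactly steps $t$ and $t+1$ use independent draws. Given paths $x,x'$ and a given sequence $\sigma$ occur with probability $\delta^{T+2}W_1(x,x')$. Summed over $t$, this case contributes $\delta^2\,\mathbb E_\sigma Q_1(\varphi(\cdot,\sigma))$, with $\sigma$ uniform.

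*(c) Neither of the above holds.* We claim that three consecutive steps use independent draws and produce equal symbols. If the symbol sequences agree, then $t<D$ and the paths differ in layers $t$ and $t+1$, so steps $t,t+1,t+2$ qualify. Otherwise, let $s$ be the last step with different symbols. Equal final registers force $s\le T-3$. The registers still differ before each of steps $s+1,s+2,s+3$, so these steps qualify. By a union bound, case (c) has probability at most $T\delta^3$ in each experiment.

It follows that
$$
0\le A(\varphi)-A^0-\delta^2\,\mathbb E_\sigma Q_1(\varphi(\cdot,\sigma))\le T^2\delta^3\le\Gamma .
$$
Set $A^\star=A^0+\delta^2Q_1^\star$ and apply Lemma 2, noting that $\delta^2g_1=2\Gamma$. The total $W_1$-weight is at most $D$, so $A^\star\le2\delta T\le1$. ∎

### Proof of Theorem 1

**The posterior.** Let $R$ be the number of labels, and set
$$
\varepsilon=\frac{\Gamma}{20T^2},\qquad \eta=\frac{\varepsilon\Gamma}{20R^2}.
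$$
For each row in steps $1,\dots,T$ of the base MDP, independently draw two independent successors $B,B'$ from its mean row, and *mark* the row with probability $\varepsilon$. An unmarked row moves to $B$. A marked row moves to $B$ or $B'$ with probability $1/2$ each.

Independently, each exit *pays* with probability $\eta$. A paying exit leads to a success state, and any other exit leads to a failure state. Let $Y^\pi$ be the probability of success given all rows. Define
$$
\theta=\eta\big[(1-\varepsilon)^T+\varepsilon A^\star-\varepsilon\Gamma/2\big]\in(0,1).
$$

Let $\mathcal E_0$ be the event that no marked row is reachable from the source. It has probability $(1-\varepsilon)^T$, and on it a single trajectory reaches the decision. Let $\mathcal E_t$ be the event that exactly one marked row is reachable, in step $t$. On it two possibly equal trajectories, of mass $1/2$ each, reach the decision.

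A given ordered pair of trajectories visits at most $2T$ other rows. Its probability jointly with $\mathcal E_t$ is therefore between $\varepsilon(1-2T\varepsilon)$ and $\varepsilon$ times its probability in experiment $t$. Two or more marked rows are reachable with probability at most $T\varepsilon\cdot2T\varepsilon$.

**Lower bound.** Suppose that $A(\varphi)\ge A^\star$. We have $Y^\varphi=1$ whenever all the mass takes one exit and that exit pays. Since $A(\varphi)\le T$,
$$
\Pr[Y^\varphi=1]\ge\eta\big[(1-\varepsilon)^T+\varepsilon A^\star-2T^2\varepsilon^2\big]>\theta. \tag{4}
$$

**Upper bound.** Let $\pi$ be any randomized policy. On each of $\mathcal E_0,\dots,\mathcal E_T$, at most $2R$ exits are reachable, and two of them pay with probability at most $2R^2\eta^2$.

Suppose that at most one of them pays and that $Y^\pi>3/4$. Each of the one or two trajectories must then take the paying exit with probability above $1/2$. So $\varphi_\pi$ sends each of them to that exit.

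Outside these events we use Markov's inequality. Given the rows of steps $1,\dots,T$, the mean of $Y^\pi$ is $\eta$, so $Y^\pi>3/4$ has conditional probability at most $4\eta/3$. Altogether,
$$
\begin{aligned}
\Pr[Y^\pi>\tfrac34]
&\le\eta\big[(1-\varepsilon)^T+\varepsilon A(\varphi_\pi)\big]+2R^2\eta^2+3T^2\varepsilon^2\eta\\
&=\eta\big[(1-\varepsilon)^T+\varepsilon A(\varphi_\pi)+\varepsilon\Gamma/4\big].
\end{aligned}
$$
Consequently,
$$
A(\varphi_\pi)<A^\star-\tfrac34\Gamma\quad\Longrightarrow\quad\Pr[Y^\pi>\tfrac34]<\theta. \tag{5}
$$

**The objective.** By continuity, $f$ is non-constant on the connected open set $\{q_1<\dots<q_m\}$. It thus takes different values at the ends of some segment in this set parallel to a coordinate axis $i$. Let $c_l$, $l\ne i$, be the fixed coordinates. Let $a$ be the $i$-th coordinate of the end with the smaller value, and $b$ that of the first point from this end at which the maximum over the segment is attained. Then
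$$
h(y)=f(c_1,\dots,c_{i-1},\,a+(b-a)y,\,c_{i+1},\dots,c_m)
$$
satisfies $u_1:=h(1)>\max_{0\le y\le3/4}h(y)=:u_0$. The inequality is strict, so we may perturb $a$, $b$ and the $c_l$ to be rational. Choose rationals $c_0$ at most, and $c_{m+1}$ at least, all of these numbers.

Next choose rationals
$$
0=s_{-1}<s_0<\tau_1<s_1<\dots<\tau_m<s_m<s_{m+1}=1
$$
such that $(\tau_i-s_{i-1})/(s_i-s_{i-1})$ equals $1-\theta$ if $b>a$, and $\theta$ if $b<a$. Add a new initial state. Independently of all other rows, its row is the point mass on branch $l\in\{0,\dots,m+1\}$ with posterior probability $s_l-s_{l-1}$. Branch $l\ne i$ pays $c_l$. Branch $i$ runs the MDP above and pays $b$ on success and $a$ on failure.

The ranges of values on the branches are ordered. Hence $q_{\tau_l}(V^\pi)=c_l$ for $l\ne i$, and $q_{\tau_i}(V^\pi)=a+(b-a)y$ for some $y\in[0,1]$. By the choice of $s_{i-1}$ and $s_i$, we have $y=1$ if $\Pr[Y^\pi=1]>\theta$, and $y\le3/4$ if $\Pr[Y^\pi>3/4]<\theta$.

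If $w\in L$, then Lemma 3 and (4) give a policy with $J_f=u_1$. Implication (5) proves (1), and with Lemma 3 it gives $J_f\le u_0$ for all policies if $w\notin L$. For a single quantile, take $c_0=a=0$ and $b=c_2=1$. ∎

### Proof of Theorem 2

Keep $\varepsilon=\Gamma/(20T^2)$. In steps $1,\dots,T$, give each row with mean $\bar p$ an independent Dirichlet posterior on the support of $\bar p$, with parameters $\frac{\varepsilon}{1-\varepsilon}\bar p$. Its second moments are
$$
\mathbb E[P(s)P(s')]=(1-\varepsilon)\,\bar p(s)\mathbf 1\{s=s'\}+\varepsilon\,\bar p(s)\bar p(s'). \tag{6}
$$
Each exit leads to reward 1 with an independent $\mathrm{Uniform}[0,1]$ probability, and to reward 0 otherwise.

Every policy has $\mathbb E[V^\pi]=1/2$ and $\operatorname{Var}(V^\pi)=\chi(\pi)/12$. Here $\chi(\pi)$ is the probability that two trajectories, independent given $P$, take the same exit. Since $V^\pi$ is affine in the action probabilities, some deterministic policy $\varphi$ maximizes the variance.

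By (6), the two trajectories can be generated by tossing a coin with heads probability $\varepsilon$ at every step. They share a draw if they are in the same state and the coin shows tails, and they draw independently otherwise. With no heads they are identical. With a single head, in step $t$, they follow experiment $t$. Therefore
$$
\big|\chi(\varphi)-(1-\varepsilon)^T-\varepsilon A(\varphi)\big|\le T^2\varepsilon^2=\varepsilon\Gamma/20 .
$$
By Lemma 3, the maximum of $\chi$ falls on either side of a computable interval of length $0.9\,\varepsilon\Gamma$, according to whether $w\in L$. We have $\chi=12(J_{\rm ofu}-\frac12)^2$ and $\chi\le 1$, so an inverse-polynomial additive approximation of $\max J_{\rm ofu}$ decides membership. Padding with polynomially many unreachable states makes $n^{-c}$ smaller than the required error. ∎

### Proof of Theorem 3

**One block.** We use the extended chain with layers $0,\dots,T$, without registers. Let $U$ be its number of nodes. Let $K$ be the least integer for which
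$$
\omega:=(3/4)^K\le\frac{g_2}{4(TU)^3}.
$$
A *corridor* is a sequence of states, each of which continues with an independent $\mathrm{Uniform}[0,1]$ probability and otherwise terminates without reward. The probability of surviving a corridor of length $K$ has squared mean $4^{-K}$ and second moment $3^{-K}$. Their ratio is $\omega$.

Replace each arc $(u,u')$ by its own corridor of length $K$, entered from $u$ with known probability $\sqrt{p(u'\mid u)}/U$. The remaining probability leads to the terminal state. In layer $T$, the agent chooses a permitted label and enters a corridor of length $3K$ that depends only on the label. A surviving history consists exactly of a path and a label.

Let $Y^\varphi$ be the probability of surviving the block under a labelling $\varphi$. Let $d(x,x')$ count the steps among $1,\dots,T$ in which $x$ and $x'$ use different arcs. With $C_0=U^{-2T}3^{-K(T+3)}$, independence gives
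$$
\mathbb E[(Y^\varphi)^2]=C_0\sum_{x,x'}\sqrt{p(x)p(x')}\ \omega^{\,d(x,x')+3\cdot\mathbf 1\{\varphi(x)\ne\varphi(x')\}} .
$$
Distinct paths have $d\ge2$, with equality exactly for neighbours. At most $\binom TdU^d$ paths are at distance $d$ from a given path. Since $\sqrt{p(x)p(x')}\le(p(x)+p(x'))/2$,
$$
\sum_{d(x,x')=d}\sqrt{p(x)p(x')}\,\omega^d\le\frac{(TU\omega)^d}{d!}.
$$
These bounds sum to at most 3, and the terms with $d\ge3$ sum to at most $(TU\omega)^3$. Hence
$$
0\le\frac{\mathbb E[(Y^\varphi)^2]}{C_0}-1-\omega^2Q_2(\varphi)\le(TU\omega)^3+3\omega^3\le\frac{\omega^2g_2}{2}.
$$

Let $\Lambda$ be the largest second moment over all policies. By convexity, a labelling attains it. Put $\Lambda^\star=C_0(1+\omega^2Q_2^\star)$, which is at most $3C_0$. By Lemma 2,
$$
w\in L\ \Rightarrow\ \Lambda\ge\Lambda^\star,
\qquad
w\notin L\ \Rightarrow\ \Lambda\le(1-\omega^2g_2/6)\,\Lambda^\star. \tag{7}
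$$

**Repetition.** Put $k$ independent blocks in series. We claim that the largest second moment of the survival probability is $\Lambda^k$. Using an optimal labelling in every block attains this value.

For the upper bound, write the survival probability as $\sum_hX_hY_h$. Here $X_h\ge0$ is the probability of surviving the first block with history $h$, and $Y_h$ is the survival probability of the policy that follows $h$. The families $(X_h)$ and $(Y_h)$ are independent. By induction and the Cauchy–Schwarz inequality, $\mathbb E[Y_hY_{h'}]\le\Lambda^{k-1}$. Thus
$$
\mathbb E\Big[\Big(\sum_hX_hY_h\Big)^2\Big]\le\Lambda^{k-1}\,\mathbb E\Big[\Big(\sum_hX_h\Big)^2\Big]\le\Lambda^k .
$$

After the last block, one more uniform row leads to reward $+1$ or $-1$. Every policy then has mean value zero, and $\max J_{\rm ofu}=\sqrt{\Lambda^k/3}$.

Finally, round the known probabilities down to rationals with relative error at most $1/(10kT)$. All terms in the second moment are nonnegative, so it changes by a factor in $[0.8,1]$. By (7), the optima in the two cases are separated by a factor $\exp(\Omega(k\omega^2g_2))$ for large $k$, at a threshold computable within a constant factor. The instance has size $n=k\cdot\mathrm{poly}(|w|,\log k)$, and $\omega^2g_2$ is inverse-polynomial in $|w|$. For a sufficiently large polynomial $k$, the separation exceeds $2^{3n^{1-c}}$, so an approximation within a factor $2^{n^{1-c}}$ decides $L$. ∎

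### A.1 Supporting Lemmas

It remains to prove Lemma 1. We use two published results.

**Lemma 4 (Babai et al., 1991).** *Every $L\in\mathrm{NEXP}$ has a polynomial-time verifier that tosses $r$ coins and makes non-adaptive queries $\xi_1,\dots,\xi_k\in\{0,1\}^M$ to a Boolean oracle, with $r,k,M$ polynomial. If $w\in L$, some oracle is always accepted. Otherwise every oracle is accepted with probability at most $1/2$.*

**Lemma 5 (Multilinearity Test; Feige et al., 1996).** *There is an integer constant $K_0\ge100$ with the following property. Let $\mathbb F$ be a prime field with $|\mathbb F|\ge K_0M$. Suppose that $O:\mathbb F^M\to\mathbb F$ differs from every multilinear polynomial on more than a tenth of the points. Then, with probability at least $1/(K_0M)$, $O$ is not affine on three random distinct points of a random axis-parallel line.*

**Proof of Lemma 1.** Let $\Sigma=\mathbb F$ be a prime field of size between $K_0(M+r)$ and $2K_0(M+r)$. Write
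$$
\rho=(z,c,y)\in\mathbb F^r\times\mathbb F^k\times\mathbb F^M .
$$
The parities of the coordinates of $z$ serve as the verifier's coins. They are within total variation distance $r/|\mathbb F|$ of uniform. Let $I_\xi$ be the multilinear polynomial that indicates $\xi$ on $\{0,1\}^M$, and put $I=\sum_lc_lI_{\xi_l}$. A strategy supplies the following objects.

| Object | View |
|---|---|
| a field element $O(y)$ | $y$ |
| an affine polynomial $\ell_i$, for each $i\le M$ | $y$ without $y_i$ |
| answers $b\in\{0,1\}^k$ | $z$ |
| a polynomial $G_i$ of degree at most 2, for each $i\le M$ | $z,c,y_1,\dots,y_{i-1}$ |

A polynomial-size circuit checks that $\ell_i(y_i)=O(y)$ for all $i$, that the verifier accepts $b$, and that the sum-check equations (Lund et al., 1992) hold:
$$
G_1(0)+G_1(1)=\sum_lc_lb_l,\qquad
G_{i+1}(0)+G_{i+1}(1)=G_i(y_i)\ \ (i<M),\qquad
G_M(y_M)=O(y)I(y).
$$
Encode field elements by bit strings read modulo $|\mathbb F|$. Convert the circuit to a CNF formula by adding a variable with the full view for each gate. The bits of $\rho$ are the inputs. Set $\beta=1/(3K_0M)$.

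If $w\in L$, let $O$ be the multilinear extension of an accepted oracle and $b$ its answers. Let $\ell_i$ be the restriction of $O$ to the corresponding line, and let $G_i(X)$ be the sum of $O\cdot I$ over $(y_1,\dots,y_{i-1},X)\times\{0,1\}^{M-i}$. Every check passes.

Now let $w\notin L$, and suppose that the checks fail with probability below $\beta$. Three points of a line in direction $i$ share the same $\ell_i$. So $O$ fails the test of Lemma 5 with probability below $3\beta$, and it agrees with some multilinear $\hat O$ on at least nine tenths of the points. The verifier accepts the Boolean oracle $\mathbf 1\{\hat O=1\}$ with probability at most $1/2+r/|\mathbb F|$.

Suppose that it rejects this oracle but accepts $b$. Then $b_l\ne\hat O(\xi_l)$ for some $l$. Except with probability $1/|\mathbb F|$ over $c$,
$$
\sum_lc_lb_l\ne\sum_lc_l\hat O(\xi_l)=\sum_{x\in\{0,1\}^M}\hat O(x)I(x).
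$$
If the checks pass, $G_1$ then differs from the true partial sum of $\hat O\cdot I$. Each $G_i$ is chosen without seeing $y_i$, and distinct polynomials of degree at most 2 agree in at most two points. Except with probability $2M/|\mathbb F|$, the discrepancy therefore persists, and $G_M(y_M)\ne\hat O(y)I(y)$. The last check then requires $O(y)\ne\hat O(y)$.

In total, the checks pass with probability at most
$$
\frac12+\frac{r+1+2M}{|\mathbb F|}+\frac1{10}\le0.63<1-\beta,
$$
a contradiction. ∎
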